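# A SHORT PROOF OF THE MAXIMAL EXPECTED DISTANCE THEOREM

Claude

*Autonomous unpublished manuscript*

Let $X$ and $Y$ be i.i.d. random vectors in $\mathbb R^n$ with $E\|X\|^2\le 1$. Buja, Logan, Reeds and Shepp, and independently Mattner, found the unique law that maximizes the expected Euclidean distance $E\|X-Y\|$. We give one elementary proof for all $n\ge1$, uniqueness included: project on a random line, complete a square and apply Jensen's inequality. The change in the answer at $n=3$ comes from a single fact. A coordinate of a uniform point on a sphere has a unimodal density in three or more dimensions, and a flat one in exactly three.

A separate section extends the argument to the radial version of the problem in every real dimension $\nu>0$.

*Key words and phrases.* Maximal expected distance, Plackett's theorem, random projections, Jensen's inequality, multidimensional scaling.

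## 1. Introduction.

**1.1. *Overview.*** We consider the problem

$$E\|X-Y\|=\max,\qquad E\|X\|^2\le 1,\tag{1.1}$$

where $X$ and $Y$ are independent with a common law on $\mathbb R^n$. Its solution is the main theorem of Buja, Logan, Reeds and Shepp (1994), cited below as BLRS. The optimal law is uniform on an interval for $n=1$, spread over a disc for $n=2$, and uniform on the unit sphere for $n\ge3$.

These three answers have a common description. Take a uniform point on the unit sphere in dimension $\max(n,3)$, keep its first $n$ coordinates, and rescale. Section 2 compares an arbitrary $X$ directly with this vector. The expected distance splits into a constant, the mean of a concave function of $\|X\|^2$, and the negative of a square. Jensen's inequality then gives the bound, and the square gives uniqueness.

Section 3 treats the fractional dimensions that BLRS solve as a side result. Section 2 does not depend on it. The results of BLRS on $l_p$ kernels are neither used nor reproved.

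**1.2. *Background and earlier proofs.*** The case $n=1$ is due to Plackett (1947). BLRS met (1.1) in studying the output of multidimensional scaling on uninformative data. They obtain a maximizer by tightness, show that it is spherically symmetric, and reduce to a radial problem with a hypergeometric kernel. They prove a definiteness property of this kernel by Fourier analysis. They then use the hypergeometric differential equation for $n\ge3$ and Wiener–Hopf factorization for $n<3$.

Mattner (1990, 1993) obtained essentially the same results independently, using convexity and Lagrange multipliers. This description of his method follows BLRS; we have not examined his proof in detail.

After centering and scaling, (1.1) is also the problem of minimizing an interaction energy with quadratic attraction and linear repulsion. In this form it is contained in Theorems 1 and 2 of Frank and Matzke (2023). For related results see Carrillo and Shu (2023), Hertrich, Gräf, Beinert and Steidl (2022) and Chafaï, Matzke, Saff, Vu and Womersley (2024). Frank and Matzke, who treat a wide range of exponents, express the potential of each candidate through hypergeometric functions and prove convexity estimates for them.

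The proof below needs no existence argument, no symmetrization and no separate definiteness theorem. It never evaluates the potential of a sphere, and special functions enter only in writing down the maximum value.

**1.3. *Sources of the ingredients.*** Writing a distance as an average over projections is Crofton's classical device. It is used in Lemma 2.2 of BLRS, and it is a standard route to the energy distance inequality [Baringhaus and Franz (2004)]. Carrillo and Shu (2024) compute potentials through one-dimensional projections, and Shu (2025) obtains minimizers by projecting from one dimension higher. We do not claim as new the description of the optimizers for $n\le2$ as projected spheres; as we recall, it is noted by Hertrich, Gräf, Beinert and Steidl (2022).

For $n\ge 3$, the mean distance from $x$ to a sphere is known to be concave in $\|x\|^2$. This is proved in Section 4 of BLRS, and such concavity is familiar from Khinchin inequalities [König and Kwapień (2001), Baernstein and Culverhouse (2002), Tang and Tkocz (2026)]. Jenkins and Tkocz (2022) use the unimodality of spherical marginals for a different inequality.

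The contribution here is to combine these ideas so that one identity and one derivative settle all dimensions together.

## 2. Derivation of the optimal distribution.

Fix $n\ge1$ and put $d=\max(n,3)$. Let $W$ be uniform on the unit sphere of $\mathbb R^d$, and let

$$Z=(W_1,\dots,W_n),\qquad\text{so that}\qquad E\|Z\|^2=n/d.$$

**THEOREM 2.1.** *Among i.i.d. random vectors $X,Y$ in $\mathbb R^n$ with $E\|X\|^2\le1$, the quantity $E\|X-Y\|$ is maximal if and only if $X$ has the law of $\sqrt{d/n}\,Z$. This law is*

(i) *uniform on $[-\sqrt3,\sqrt3]$, for $n=1$;*

(ii) *circularly symmetric, with $\sqrt{2/3}\,\|X\|$ having density $\rho/(1-\rho^2)^{1/2}$ on $[0,1)$, for $n=2$;*

(iii) *uniform on the unit sphere, for $n\ge3$.*

*The maximum values are*

$$M_1=\frac2{\sqrt3},\qquad M_2=\frac{\pi}{\sqrt6},\qquad M_n=\frac{\Gamma(n/2)\,\Gamma(n)}{\Gamma((n+1)/2)\,\Gamma(n-1/2)},\quad n\ge3 .$$

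**PROOF.** We rescale so that the constraint reads $E\|X\|^2\le E\|Z\|^2$, and show that $Z$ is the unique maximizer.

For every unit vector $u\in\mathbb R^n$, the inner product $(Z,u)$ has the law of $W_1$. The density of $|W_1|$ on $[0,1]$ is proportional to $(1-t^2)^{(d-3)/2}$. It is therefore nonincreasing, and it is constant when $d=3$ (Archimedes' theorem). Put

$$H(t)=P(|W_1|\le t),\qquad q(t)=1-H(t),\qquad t\ge 0.$$

Let $\theta$ be uniform on the unit sphere of $\mathbb R^n$ (a random sign if $n=1$), independent of $X$ and $Y$. Put $S=|\theta_1|$ and $m=ES$. For fixed $x$, the variable $|(x,\theta)|$ has the law of $\|x\|S$.

*Step 1. Projection.* Write $\chi$ for an indicator. For real $a,b$ we have $|a-b|=\int_{-\infty}^\infty[\chi(a>t)-\chi(b>t)]^2dt$. Apply this to $(x,\theta)$ and $(y,\theta)$ and average over $\theta$. Since $-\theta$ has the law of $\theta$, the two half-lines contribute equally, so

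$$m\|x-y\|=2E\int_0^\infty\big[\chi((x,\theta)>t)-\chi((y,\theta)>t)\big]^2dt .$$

Let $p_u(t)=2P((X,u)>t)$. Substituting the independent vectors $X$ and $Y$ gives

$$m\,E\|X-Y\|=E\int_0^\infty(2p_\theta-p_\theta^2)\,dt.\tag{2.1}$$

*Step 2. Completing the square.* Pointwise,

$$2p_\theta-p_\theta^2=q^2+2Hp_\theta-(p_\theta-q)^2,$$

and $E\,p_\theta(t)=P(\|X\|S>t)$. Hence

$$m\,E\|X-Y\|=\int_0^\infty q^2\,dt+2E\,\Phi(\|X\|^2)-E\int_0^\infty(p_\theta-q)^2\,dt,\tag{2.2}$$

where

$$\Phi(v)=E\int_0^{S\sqrt v}H(t)\,dt,\qquad v\ge0.\tag{2.3}$$

All terms are finite, because $0\le p_\theta\le2$ and $E\int_0^\infty p_\theta\,dt=mE\|X\|$. When $X$ has the law of $Z$, we have $p_\theta=q$ and the last term of (2.2) vanishes.

*Step 3. Jensen's inequality.* By Lemma 2.2 below, $\Phi$ is nondecreasing and concave, and it is linear on $[0,1]$ when $d=3$. Therefore

$$E\,\Phi(\|X\|^2)\le\Phi(E\|X\|^2)\le\Phi(E\|Z\|^2)=E\,\Phi(\|Z\|^2).$$

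The last equality holds for $n\ge3$ because $\|Z\|=1$, and for $n\le2$ because $d=3$ and $\|Z\|\le1$. Let $Z'$ be an independent copy of $Z$. Subtracting (2.2) for $X$ from (2.2) for $Z$ yields

$$E\|Z-Z'\|-E\|X-Y\|\ \ge\ \frac1m\,E\int_0^\infty(p_\theta-q)^2\,dt\ \ge\ 0.\tag{2.4}$$

Thus $Z$ is a maximizer.

*Step 4. Uniqueness.* Let $X$ be any maximizer. By (2.4) and right continuity in $t$, for almost every unit vector $u$ we have $p_u=p_{-u}=q$ on $(0,\infty)$. For such $u$, the variables $(X,u)$ and $(Z,u)$ have the same law. The characteristic functions of $X$ and $Z$ thus agree on a dense set, hence everywhere.

It remains to read off the laws and the constants. Statements (i) and (iii) are immediate. For $n=2$,

$$P(\|Z\|\le\rho)=P\big(|W_3|\ge\sqrt{1-\rho^2}\big)=1-\sqrt{1-\rho^2},$$

which gives (ii). For $n\le2$ we have $q(t)=(1-t)_+$, so (2.1) gives $mE\|Z-Z'\|=2/3$. Here $m=1$ for $n=1$ and $m=2/\pi$ for $n=2$, and multiplying by $\sqrt{3/n}$ gives $M_1$ and $M_2$. For $n\ge3$, $\|Z-Z'\|$ has the law of $2\sqrt B$, where $B=(1-W_1)/2$ is beta distributed with both parameters $(n-1)/2$. Its mean is $M_n$. □

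The one property of $\Phi$ that was used comes from a single differentiation.

**LEMMA 2.2.** *Let $S$ be a random variable with values in $(0,1]$, and let $H$ be the distribution function of a nonincreasing density on $[0,\infty)$. Then the function $\Phi$ in* (2.3) *is nondecreasing and concave on $[0,\infty)$. If $H(t)=t$ on $[0,1]$, then $\Phi$ is linear on $[0,1]$.*

**PROOF.** The function $\Phi$ is continuous, and for $v>0$,

$$\Phi'(v)=\frac12\,E\left[S^2\,\frac{H(S\sqrt v)}{S\sqrt v}\right].$$

Differentiation under the expectation is justified by $H\le 1$ and $S\le1$. The ratio $H(t)/t$ is the average of the density over $[0,t]$, so it is nonnegative and nonincreasing. The same is then true of $\Phi'$. In the last case the ratio in the display equals 1 for $v\le1$. □

## 3. The radial problem in real dimension $\nu>0$.

For $\nu>0$, define a symmetric kernel on $[0,\infty)^2$ by $D_\nu(0,0)=0$ and

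$$D_\nu(r,\rho)=r\sum_{j=0}^\infty\frac{(-1/2)_j\,((1-\nu)/2)_j}{(\nu/2)_j\,j!}\left(\frac\rho r\right)^{2j},\qquad 0\le\rho\le r,\quad r>0,\tag{3.1}$$

where $(a)_j=a(a+1)\cdots(a+j-1)$. The coefficients are $O(j^{-\nu-1})$, so the series converges absolutely up to $\rho=r$. This is the kernel of BLRS. For integer $\nu$ it is the mean distance between concentric spheres of radii $r$ and $\rho$ in $\mathbb R^\nu$.

**THEOREM 3.1.** *Let $\nu>0$, and let $R,R'$ be i.i.d. and nonnegative with $ER^2\le1$.*

(i) *If $\nu<3$, then*

$$E\,D_\nu(R,R')\le\sqrt{\frac{\pi\nu}{3}}\;\frac{\Gamma((\nu+1)/2)}{\Gamma(\nu/2+1)},$$

*with equality if and only if $\nu R^2/3$ has the beta law with parameters $\nu/2$ and $(3-\nu)/2$.*

(ii) *If $\nu\ge3$, then $E\,D_\nu(R,R')\le D_\nu(1,1)$, with equality if and only if $R=1$ almost surely.*

We need a substitute for the tail probability $P(S>s)$ of Section 2. Put $m=\Gamma(\nu/2)/[\sqrt\pi\,\Gamma((\nu+1)/2)]$ and

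$$g(s)=m\,s(1-s^2)^{(\nu-1)/2}+\nu m\int_s^1(1-t^2)^{(\nu-1)/2}dt,\qquad 0\le s<1.$$

Set $g(s)=0$ for $s\ge1$, and read $g(t/0)$ as $0$. For every $\nu>0$, the function $g$ is nonnegative and lies in $L_1\cap L_2$. Differentiation and the beta integral give

$$g(0)=1,\qquad g'(s)=-(\nu-1)\,m\,(1-s^2)^{(\nu-3)/2},\quad 0\le s<1,\tag{3.2}$$

and, for $k=1,2,\dots$,

$$\mu_k:=\int_0^1ks^{k-1}g(s)\,ds=(k+\nu)\,m\int_0^1s^k(1-s^2)^{(\nu-1)/2}ds=\frac{\Gamma(\nu/2)\,\Gamma((k+1)/2)}{\sqrt\pi\,\Gamma((\nu+k)/2)}.\tag{3.3}$$

In particular, $\mu_1=m$ and $\mu_{2j}=(1/2)_j/(\nu/2)_j$.

**PROOF OF THEOREM 3.1.** For $\nu\ge3$ let $R_*=1$. For $\nu<3$ let $R_*\ge0$ be such that $R_*^2$ has the beta law in (i); then $ER_*^2=\nu/3$. Since $D_\nu$ is homogeneous of degree one, we may rescale the constraint to $ER^2\le ER_*^2$. Put

$$p(t)=E\,g(t/R),\qquad q(t)=E\,g(t/R_*),\qquad H=1-q .$$

The functions $p$ and $q$ are nonnegative. They lie in $L_1\cap L_2$ because $g$ does and $ER<\infty$. By Tonelli's theorem,

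$$\int_0^\infty kt^{k-1}p(t)\,dt=\mu_k\,ER^k,\qquad k=1,2,\dots,\tag{3.4}$$

and likewise for $q$ and $R_*$. Lemma 3.2 below gives

$$m\,E\,D_\nu(R,R')=\int_0^\infty(2p-p^2)\,dt=\int_0^\infty\big[q^2+2Hp-(p-q)^2\big]\,dt.\tag{3.5}$$

We claim that $\int Hp\le\int Hq$.

*The case $\nu<3$.* By (3.3) and the moments of the beta law, $\mu_kER_*^k=1/(k+1)$ for all $k\ge1$. So $q$ and $(1-t)_+$ are integrable functions supported on $[0,1]$ with the same moments, and they agree almost everywhere. Thus $H(t)=\min(t,1)$ almost everywhere, and by (3.4) with $k=2$,

$$\int Hp\le\int tp=\frac{ER^2}{2\nu}\le\frac{ER_*^2}{2\nu}=\int tq=\int Hq .$$

*The case $\nu\ge3$.* Here $q=g$. By (3.2) and $g(1-)=0$, we have $g(s)=P(S>s)$ for a variable $S$ in $(0,1]$ with nonincreasing density, and $H$ is its distribution function. Take $S$ independent of $R$. Then $p(t)=P(RS>t)$, so Lemma 2.2 and Jensen's inequality give

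$$\int Hp=E\,\Phi(R^2)\le\Phi(1)=\int Hq .$$

This proves the claim. By (3.5), $R_*$ is a maximizer, and every maximizer has $p=q$ almost everywhere. Since $\mu_k>0$, (3.4) then shows that $R$ has the moments of the bounded variable $R_*$, and hence its law. For $\nu<3$, (3.5) gives the value $2/(3m)$ at $R_*$. Multiplying by $\sqrt{3/\nu}$ gives the constant in (i). □

The last ingredient is the analogue of the projection formula in Step 1. It is an integrated form of the factorization (5.17) of BLRS, but it holds for all $\nu>0$ and can be checked by comparing coefficients.

**LEMMA 3.2.** *For $\nu>0$ and $r,\rho\ge0$,*

$$m\,D_\nu(r,\rho)=\int_0^\infty\big[g(t/r)+g(t/\rho)-g(t/r)\,g(t/\rho)\big]\,dt.\tag{3.6}$$

**PROOF.** The case $r=\rho=0$ is trivial. By symmetry and homogeneity we may otherwise take $r=1$ and $0\le\rho\le1$. For $\rho<1$, the right side of (3.6) equals

$$m+\rho\int_0^1[1-g(\rho s)]\,g(s)\,ds .$$

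By (3.2) and the binomial series,

$$1-g(x)=(\nu-1)\,m\sum_{j=1}^\infty\frac{((3-\nu)/2)_{j-1}}{(j-1)!}\,\frac{x^{2j-1}}{2j-1},$$

uniformly on $[0,\rho]$. Integrate term by term using (3.3). For $j\ge1$, the coefficient of $m\rho^{2j}$ is

$$\frac{(\nu-1)\,((3-\nu)/2)_{j-1}}{(j-1)!\,(2j-1)}\cdot\frac{(1/2)_j}{2j\,(\nu/2)_j}=\frac{(-1/2)_j\,((1-\nu)/2)_j}{(\nu/2)_j\,j!},$$

because $(\nu-1)((3-\nu)/2)_{j-1}=-2((1-\nu)/2)_j$ and $(1/2)_j/(2j-1)=-(-1/2)_j$. This agrees with (3.1).

Finally, let $\rho\uparrow1$. The left side of (3.6) converges by absolute convergence of (3.1), and the right side by continuity of dilations in $L_2$. □
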